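\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem*{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\SNR}{\mathrm{SNR}}
\newcommand{\Popt}{P_X^{opt}}
\newcommand{\tg}{\tilde{\gamma}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\arsinh}{arsinh}

\title{A short proof of the per-sample capacity asymptotics for the nondispersive nonlinear optical fiber channel at intermediate power}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Terekhov, Reznichenko, Kharkov and Turitsyn used a path-integral expansion to find the per-sample capacity of a nondispersive Kerr fiber with white Gaussian noise, and an input distribution that attains it, up to an error that is small in the intermediate power region. We give a short proof of their result with the same error term. The conditional probability density is never calculated. Instead we differentiate the conditional entropy with respect to the nonlinearity, and evaluate the derivative by two integrations by parts and an orthogonal projection. The constant in the error term is absolute, and the upper bound covers every input that obeys the average power constraint.
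\end{abstract}

\section{Introduction}

For a linear channel with additive white Gaussian noise, the largest rate of reliable transmission is given by Shannon's formula \cite{Shannon}
\begin{equation}
C=\log(1+\SNR),
\end{equation}
where $\SNR$ is the ratio of signal power to noise power. In an optical fiber the Kerr effect converts fluctuations of the amplitude into fluctuations of the phase \cite{GM}, so the noise depends on the signal. The simplest model of this effect is the per-sample nondispersive channel
\begin{equation}\label{model}
\partial_z\psi-i\gamma|\psi|^2\psi=\eta(z),\qquad \psi(0)=X,\qquad Y=\psi(L).
\end{equation}
Here $\gamma$ is the Kerr coefficient, $L$ is the fiber length, and $\eta$ is circular Gaussian white noise, independent of $X$, with $\E[\eta(z)\bar\eta(z')]=Q\delta(z-z')$. At signal power $P$ we have $\SNR=P/QL$. The capacity, in nats per sample, is
\begin{equation}\label{capacity}
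C=\sup_{\E|X|^2\le P} I_{P_X},\qquad I_{P_X}=H[Y]-H[Y|X],
\end{equation}
where $P_X$ is the input distribution and $H$ is differential entropy with respect to area in the complex plane. We write $P_{out}$ for the probability density function (PDF) of $Y$, and $D(\cdot\|\cdot)$ for relative entropy.

The conditional PDF $P[Y|X]$ is known as an infinite series of Bessel functions \cite{Mecozzi,TDYT,YK}. Lower bounds on $C$ from Gaussian and half-Gaussian inputs were studied in Refs.~\cite{TDYT,YK}, and Ref.~\cite{KDA} gives an upper bound that is evaluated numerically from the series. Terekhov, Reznichenko, Kharkov and Turitsyn \cite{TRKT} determined the capacity in the intermediate power region $QL\ll P\ll(\gamma^2L^3Q)^{-1}$, that is, for small
\begin{equation}\label{eps}
\varepsilon=\frac{1}{\SNR}+\gamma^2L^3QP .
\end{equation}
Their input distribution and their value of the capacity are
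\begin{equation}\label{opt}
\Popt[X]=\frac{N_0\,e^{-\lambda_0|X|^2}}{\sqrt{1+\gamma^2L^2|X|^4/3}},\qquad
C_0=\lambda_0P-\log N_0-\log(\pi eQL),
\end{equation}
where $N_0$ and $\lambda_0$ are chosen so that $\Popt$ has total mass one and power $P$. We prove their result in the following form.

\begin{theorem}
For the channel (\ref{model}) with any $Q,L,P>0$ and $\gamma\ge0$,
\begin{equation}\label{main}
C=C_0+\OO(\varepsilon),\qquad I_{\Popt}=C_0+\OO(\varepsilon).
\end{equation}
Moreover, every input distribution with $\E|X|^2\le P$ satisfies
\begin{equation}\label{master}
I_{P_X}=C_0-\lambda_0\big(P-\E|X|^2\big)-D(P_{out}\|\Popt)+\OO(\varepsilon).
\end{equation}
All the implied constants are absolute.
\end{theorem}

Equation (\ref{main}) is the content of Eqs.~(45), (51) and (60) of Ref.~\cite{TRKT}. As in that paper, ``optimal'' means optimal within the accuracy $\OO(\varepsilon)$. Equation (\ref{master}) adds that any input which is optimal in this sense has its output within $\OO(\varepsilon)$ of $\Popt$ in relative entropy.

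The derivation in Ref.~\cite{TRKT} expands a path integral for $P[Y|X]$. It requires the classical trajectory to second order, a fluctuation determinant, a matrix Green function, and Laplace's method for $P_{out}$. The expansion was carried one order further in Ref.~\cite{PRT} and applied to time-dependent signals in Ref.~\cite{RCST}. It assumes a slowly varying input density, and its remainders are estimated by power counting for $QL\ll|X|^2\ll(\gamma^2L^3Q)^{-1}$. The leading term alone can be guessed by linearizing (\ref{model}) in the noise. The difficulty is to bound the error at all amplitudes, since the constraint in (\ref{capacity}) excludes neither very small nor very large $|X|$.

We avoid $P[Y|X]$ altogether. At $\gamma=0$ the conditional entropy is known exactly. Its derivative in $\gamma$ is the correlation of the nonlinear phase with the angular score of the output, and this score is within a bounded mean-square distance of an explicit Gaussian variable. This gives the conditional entropy at every amplitude. The theorem then follows from the nonnegativity of relative entropy.

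The individual tools are known. The phase correction in Eq.~(\ref{A}) below is the usual compensator of nonlinear phase noise \cite{HK}. Writing a score as a conditional expectation in two ways, and combining the two, is the device behind the Stam--Blachman inequality \cite{Stam,Blachman}. Integration by parts in adapted directions goes back to Bismut \cite{Bismut}, and integration by parts on Gaussian space was applied to entropy and Fisher information in Refs.~\cite{NPS,NN}. Bounding a capacity through a trial output density is the duality method \cite{LM}, used for this channel in Ref.~\cite{KDA}.

Section~\ref{sec2} treats the conditional entropy and the output distribution, and Section~\ref{sec3} completes the proof of the theorem. Section~\ref{sec4} deduces the $\log\log P$ growth and compares $\Popt$ with other inputs. Section~\ref{sec5} concludes. Of the appendices, only the first is needed for the theorem.

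\section{The conditional entropy and the output signal PDF}\label{sec2}

We measure power in units of $QL$ and put $t=z/L$. The only parameters left are
\[
P=\SNR,\qquad \kappa=\gamma QL^2,\qquad\text{and}\qquad \varepsilon=1/P+\kappa^2P\ge2\kappa .
\]
The value of $C_0$ is unaffected by this change of units. Integrals in $t$ run over $[0,1]$ unless limits are shown, and $\|F\|=(\E|F|^2)^{1/2}$.

\subsection{Differentiation with respect to the nonlinearity}

Put $Z_t=\psi_t\exp(-i\kappa\int_0^t|\psi_u|^2du)$. By (\ref{model}), $dZ_t$ is the noise increment multiplied by an adapted factor of modulus one. L\'evy's characterization of Brownian motion therefore gives the familiar representation \cite{Mecozzi,YK}
\begin{equation}\label{exact}
Y=Z_1\exp\Big\{i\kappa\int|Z_t|^2dt\Big\},\qquad Z_t=X+W_t ,
\end{equation}
where $W$ is a complex Brownian motion, independent of $X$, with $\E|W_t|^2=t$.

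Fix the input $X=x$. If $x=0$, then $Y$ is circularly symmetric and $|Y|=|W_1|$, so its entropy is $\log\pi e$. Otherwise, by rotation invariance, we may take $x=\rho>0$. Define
\begin{equation}\label{A}
\mu=\kappa\rho^2,\qquad s=1+\frac{\mu^2}{3},\qquad
A=\int|Z_t|^2dt-\frac{\rho^2+|Z_1|^2}{2}.
\end{equation}
The bijection $y\mapsto ye^{-i\kappa(\rho^2+|y|^2)/2}$ preserves area, so $Y$ has the same entropy as $Z_1e^{i\kappa A}$. To have a density that is smooth in the angle, we work with
\begin{equation}\label{V}
V=Z_1e^{i\varphi},\qquad \varphi=\kappa A+\delta g,\qquad 0<\delta\le\rho^{-2},
\end{equation}
where $g$ is an independent standard real Gaussian variable. Our estimates will be uniform in $\delta$, and $H[V]\to H[Y|X=x]$ as $\delta\to0$, see Appendix~\ref{appA}.

Let $p$ be the density of $V$, and let $\partial_\theta$ be the derivative in the polar angle. The angular score $\sigma=-(\partial_\theta\log p)(V)$ is the function of $V$ characterized by
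\begin{equation}\label{score}
\E[\sigma f(V)]=\E[\partial_\theta f(V)]
\end{equation}
for all smooth compactly supported $f$. An increase of $\kappa$ rotates $V$ with angular velocity $A$, and hence
\begin{equation}\label{deriv}
\frac{d}{d\kappa}H[V]=\E[A\sigma].
\end{equation}
This identity of de Bruijn type is also verified in Appendix~\ref{appA}.

\subsection{Two representations of the score}

Let $\Pi=\E[\,\cdot\,|V]$ be the orthogonal projection onto functions of $V$. The phase of $V$ can be changed either by rotating the path $Z$ or by changing its amplitude inside the fiber. Each of these gives a formula for $\sigma$.

For the rotation we use two standard facts. The first is the skew-product decomposition \cite[Ch.~V, \S2]{RY}: $Z$ never vanishes, and
\[
Z_t=|Z_t|\exp\Big\{i\int_0^t\frac{d\omega_u}{|Z_u|}\Big\},\qquad
d\omega_t=\frac{\im(\bar Z_t\,dZ_t)}{|Z_t|},
\]
where $\omega$ is a real Brownian motion of variance $t/2$, independent of the path $|Z|$. The second is Gaussian integration by parts \cite[\S1.3]{Nualart}: if $h\in L^2[0,1]$ is deterministic, $k$ is adapted with $\E\int k^2dt<\infty$, and $F$ is smooth with $F,F'$ bounded, then
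\[
\E\Big[F\Big(\int h\,d\omega\Big)\,2\!\int k\,d\omega\Big]
=\E\Big[F'\Big(\int h\,d\omega\Big)\int hk\,dt\Big].
\]
Put $a_t=t(1-t)$, and let $b_t$ be either $1$ or $a_t\re W_t$. Condition on $|Z|$ and $g$, which fixes $|V|$ and $\varphi$, and take $h=1/|Z|$, $k=b|Z|$. After averaging we get
\begin{equation}\label{ibp1}
\E\big[M[b]f(V)\big]=\E\Big[\partial_\theta f(V)\int b\,dt\Big],\qquad
M[b]=2\int b\,\im(\bar Z\,dZ).
\end{equation}

For the change of amplitude, introduce
\[
\xi=\im W_1,\qquad \zeta=2\int\re W_t\,dt-\re W_1=\int(1-2t)\,d\re W_t .
\]
These are independent centered Gaussian variables of variances $1/2$ and $1/6$. Since $\E[\zeta W_t]=a_t/2$, the process $W_t-3a_t\zeta$ is independent of $\zeta$. With this process fixed, $Z_1$ does not depend on $\zeta$, and $\partial A/\partial\zeta=6\int a\re Z\,dt$. The one-dimensional formula $\E[\zeta F(\zeta)]=\E[F'(\zeta)]/6$ now gives
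\begin{equation}\label{ibp2}
\E[\zeta f(V)]=\kappa\,\E\Big[\Big(\frac{\rho}{6}+\int a\re W\,dt\Big)\partial_\theta f(V)\Big].
\end{equation}

Substituting $Z=\rho+W$, we write
\[
A=\rho\zeta+R_1,\qquad M[1]=2\rho\xi+R_2,\qquad M[a\re W]=\rho R_3,
\]
where
\begin{gather*}
R_1=\int|W|^2dt-\frac{|W_1|^2}{2},\qquad R_2=2\int\im(\bar W\,dW),\\
R_3=2\int a\re W\,d\im W+\frac{2}{\rho}\int a\re W\,\im(\bar W\,dW).
\end{gather*}
Compare (\ref{ibp1}) for $b=1$ with (\ref{score}), and use (\ref{ibp1}) for $b=a\re W$ on the last term of (\ref{ibp2}). This yields two exact identities:
\begin{equation}\label{two}
\sigma=\Pi(2\rho\xi+R_2),\qquad \frac{\mu}{6}\,\sigma=\Pi(\rho\zeta-\mu R_3).
\end{equation}

\subsection{The conditional entropy}

Suppose first that $\rho\ge1$. Adding $2\mu$ times the second identity in (\ref{two}) to the first, we obtain
\begin{equation}\label{U}
\sigma=\Pi(\ell+R),\qquad \ell=\frac{2\rho}{s}(\xi+\mu\zeta),\qquad
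R=\frac{R_2-2\mu^2R_3}{s},\qquad \|\ell\|^2=\frac{2\rho^2}{s}.
\end{equation}
Under $W\to-W$ the variable $\ell$ is odd, while $R_1$, $R_2$ and the first term of $R_3$ are even. The second term of $R_3$ has norm $\OO(1/\rho)$. Therefore
\begin{equation}\label{parity}
\|R_j\|=\OO(1),\qquad \E[R_j\ell]=\OO(1),\qquad j=1,2,3.
\end{equation}
The same bounds hold for $R$, because $1/s\le1$ and $2\mu^2/s\le6$.

Next, $\ell$ is close to a function of $V$. Indeed, $V=(\rho+W_1)e^{i\varphi}$ and $\rho\varphi=\mu\zeta+\kappa\rho R_1+\rho\delta g$. The inequalities $|e^{i\varphi}-1|\le|\varphi|$ and $|e^{i\varphi}-1-i\varphi|\le\varphi^2/2$ give
\[
\rho\,|\im V-\xi-\mu\zeta|\le\mu|R_1|+|g|+|W_1|\,|\rho\varphi|+\tfrac12(\rho\varphi)^2 .
\]
The $L^4$ norm of $\rho\varphi$ is $\OO(1+\mu)$, so the right side has $L^2$ norm $\OO(s)$. Thus $\|\ell-(2\rho/s)\im V\|=\OO(1)$. By (\ref{U}), $\sigma$ is the function of $V$ nearest to $\ell+R$, and so
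\begin{equation}\label{near}
\|\ell+R-\sigma\|\le\|\ell+R-(2\rho/s)\im V\|=\OO(1).
\end{equation}
From (\ref{parity}), (\ref{near}) and Pythagoras' theorem,
\[
\E[R_j\sigma]=\OO(1),\qquad
\|\sigma\|^2=\|\ell+R\|^2-\|\ell+R-\sigma\|^2=\frac{2\rho^2}{s}+\OO(1).
\]
Since $A=(\rho\zeta-\mu R_3)+(R_1+\mu R_3)$, the second identity in (\ref{two}) now gives
\begin{equation}\label{slope}
\E[A\sigma]=\frac{\mu}{6}\|\sigma\|^2+\E[(R_1+\mu R_3)\sigma]
=\frac{\mu\rho^2}{3s}+\OO(1+\mu).
\end{equation}
This estimate also holds for $\rho<1$. In that case $|\E[A\sigma]|\le\|\rho\zeta+R_1\|\,\|2\rho\xi+R_2\|=\OO(1)$ and $\mu\rho^2/(3s)\le1$.

The main term of (\ref{slope}) is the derivative of $\frac12\log s$ with respect to $\kappa$. We integrate (\ref{deriv}) from $0$ to $\kappa$ and let $\delta\to0$. As the linear channel has conditional entropy $\log\pi e$, the result is
\begin{equation}\label{cond}
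H[Y|X=x]=\log\pi e+v(x)+\OO\big(\kappa+\kappa^2|x|^2\big),\qquad
v(x)=\frac12\log\Big(1+\frac{\kappa^2|x|^4}{3}\Big),
\end{equation}
for all $x\in\mathbb{C}$ and $\kappa\ge0$. The error is affine in $|x|^2$, so the power constraint suffices to average it. For every input with $\E|X|^2\le P$,
\begin{equation}\label{HYX}
H[Y|X]=\log\pi e+\E v(X)+\OO(\varepsilon).
\end{equation}

\subsection{The output signal PDF}

By (\ref{exact}), $|Y|=|X+W_1|$. The Laplacian of $v$ at radius $\rho$ equals $8\kappa\mu/(3s^2)$, which lies between $0$ and $4\kappa$. The generator of $W$ is one quarter of the Laplacian, so for every input of finite power
\begin{equation}\label{out}
\E|Y|^2=\E|X|^2+1,\qquad 0\le\E v(Y)-\E v(X)\le\kappa .
\end{equation}
If $X$ is circularly symmetric, then so are $Y$ and $X+W_1$. Having equal moduli, they have the same distribution. For such an input with finite entropy,
\begin{equation}\label{HY}
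H[Y]=H[X+W_1]\ge H[X+W_1|W_1]=H[X].
\end{equation}

\section{Optimal input signal distribution}\label{sec3}

We first check that $\Popt$ is well defined. Consider the density proportional to $e^{-\lambda|x|^2-v(x)}$, where $\lambda>0$. Its power is continuous and strictly decreasing in $\lambda$, the derivative being minus the variance of $|X|^2$. The power is at most $1/\lambda$, because $e^{-v}$ does not increase with $|x|$. It tends to infinity as $\lambda\to0$, because $e^{-v}$ is not integrable. Hence exactly one value $\lambda_0$ gives power $P$, and $\lambda_0\le1/P$.

For any input with $\E|X|^2\le P$, the definition of relative entropy and Eq.~(\ref{out}) give
\begin{align*}
H[Y]+D(P_{out}\|\Popt)&=-\log N_0+\lambda_0\E|Y|^2+\E v(Y)\\
&=-\log N_0+\lambda_0\E|X|^2+\E v(X)+\OO(1/P+\kappa).
\end{align*}
Subtracting (\ref{HYX}) proves (\ref{master}). In particular, $C\le C_0+\OO(\varepsilon)$.

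For an input density of power $P$ and finite entropy, put
\begin{equation}\label{I0}
I_0[P_X]=H[X]-\log\pi e-\E v(X)=C_0-D(P_X\|\Popt).
\end{equation}
This is the leading-order functional varied in Ref.~\cite{TRKT}. Its second form shows that $\Popt$ is its unique maximizer. Since $\Popt$ is circularly symmetric, (\ref{HYX}) and (\ref{HY}) give $I_{\Popt}\ge I_0[\Popt]-\OO(\varepsilon)$. Altogether,
\[
C_0-\OO(\varepsilon)\le I_{\Popt}\le C\le C_0+\OO(\varepsilon),
\]
and the theorem is proved. The same inequalities hold if the constraint in (\ref{capacity}) is replaced by $\E|X|^2=P$.

\section{The mutual information}\label{sec4}

We now draw the consequences of the theorem in terms of $\tg=\kappa P/\sqrt3$, which is $\gamma LP/\sqrt3$ in physical units. The behavior of $C_0$ is worked out in Appendix~\ref{appB}. For weak nonlinearity,
\begin{equation}\label{small}
C=\log\SNR-\tg^2+\OO(\tg^4+\varepsilon).
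\end{equation}
For large $\tg$, with $\Lambda=\log(2e^{-\gamma_E}\tg)$ and $\gamma_E$ Euler's constant,
\begin{equation}\label{large}
C=\log\frac{\sqrt3}{e\gamma QL^2}+\log\Lambda+\frac{\log\Lambda+1}{\Lambda}
-\frac{\log^2\Lambda}{2\Lambda^2}+\OO\Big(\frac{\log^3\Lambda}{\Lambda^3}+\varepsilon\Big).
\end{equation}
This is the $\log\log P$ growth of Ref.~\cite{TRKT}, valid as long as $\varepsilon$ is small. Equation (54) there has $-\Lambda^{-2}\log\Lambda$ in place of our last explicit term. The preceding terms agree.

For comparison, fix $\beta>0$ and take the modified Gaussian input of power $P$,
\begin{equation}\label{beta}
P_X^{(\beta)}[X]=\frac{|X|^{\beta-2}e^{-\beta|X|^2/(2P)}}{\pi\Gamma(\beta/2)(2P/\beta)^{\beta/2}} .
\end{equation}
It is Gaussian for $\beta=2$ and half-Gaussian for $\beta=1$. By (\ref{HYX}), (\ref{HY}) and (\ref{I0}),
\begin{equation}\label{Ibeta}
I_{P_X^{(\beta)}}=I_0[P_X^{(\beta)}]+\Delta_\beta+\OO(\varepsilon),\qquad
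\Delta_\beta=H[X+W_1]-H[X].
\end{equation}
Appendix~\ref{appC} shows that $0\le\Delta_\beta\le c_\beta\,\SNR^{-\min(1,\beta/2)}$ for $\SNR\ge1$, where $c_\beta$ depends only on $\beta$. It also shows that this order is attained when $\beta<2$. For these comparison inputs, the remainder $\OO(1/\SNR)$ in Eq.~(57) of Ref.~\cite{TRKT} should therefore read $\OO(\SNR^{-\beta/2})$. The capacity formula is unaffected.

As $\tg\to\infty$, dominated convergence lets us replace $\E v(X)$ in (\ref{I0}) by $\E\log(\kappa|X|^2/\sqrt3)$. Since $|X|^2$ has a gamma distribution,
\begin{equation}\label{plateau}
I_0[P_X^{(\beta)}]=\log\frac{\sqrt3}{e\gamma QL^2}+\log\Gamma(\beta/2)
+\frac\beta2\Big(1-\frac{\Gamma'(\beta/2)}{\Gamma(\beta/2)}\Big)+o(1).
\end{equation}
Thus the leading term saturates for these inputs, while $C_0$ keeps growing.

By scaling, the gap $C_0-I_0[P_X^{(\beta)}]=D(P_X^{(\beta)}\|\Popt)$ depends only on $\beta$ and $\tg$. It is continuous and strictly positive for $\tg>0$, and we have just seen that it diverges as $\tg\to\infty$. So it is bounded away from zero on each half-line $\tg\ge\tg_0>0$. It follows that $I_{\Popt}>I_{P_X^{(\beta)}}$ whenever $\tg\ge\tg_0$ and $\varepsilon$ is below a threshold depending only on $\beta$ and $\tg_0$.

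\section{Conclusion}\label{sec5}

The capacity formula of Ref.~\cite{TRKT}, with its stated accuracy, follows from the entropy estimate (\ref{cond}). That estimate comes from the two identities (\ref{two}), a parity argument, and moment bounds for polynomial functionals of Brownian motion. Since it holds at every amplitude, no smoothness or tail condition on the input is needed beyond the power constraint. The argument does not use, and does not reproduce, the pointwise expansion of $P[Y|X]$ in Ref.~\cite{TRKT} or the next-order correction in Ref.~\cite{PRT}.

\appendix

\subsection{The derivative of the entropy and the limit $\delta\to0$}\label{appA}

Let $w_\delta$ be the density of $\delta g$ modulo $2\pi$. It is smooth and strictly positive. With $\Phi=\arg Z_1+\kappa A$, put
\[
n(\theta|r)=\E\big[w_\delta(\theta-\Phi)\,\big|\,|Z_1|=r\big],\qquad
m(\theta|r)=\E\big[A\,w_\delta(\theta-\Phi)\,\big|\,|Z_1|=r\big].
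\]
Then $n$ is the density of $\arg V$ given $|V|=r$, so $\partial_\theta\log p=\partial_\theta\log n$. Also $\partial_\kappa n=-\partial_\theta m$. The law of $|V|=|Z_1|$ does not depend on $\kappa$. Hence, up to a finite constant, $H[V]$ equals $-\E\int_0^{2\pi}n\log n\,d\theta$, where the expectation is over $r=|Z_1|$.

For fixed $\delta$ the functions $n$, $1/n$ and $\partial_\theta n$ are uniformly bounded, and $|\partial_\kappa n|\le\max|w_\delta'|\;\E[\,|A|\mid|Z_1|=r]$. We may therefore differentiate under the integral and integrate by parts on the circle:
\[
\frac{d}{d\kappa}H[V]=\E\int_0^{2\pi}(1+\log n)\,\partial_\theta m\,d\theta
=-\E\int_0^{2\pi}m\,\partial_\theta\log n\,d\theta=\E[A\sigma].
\]

Now let $V_0=Z_1e^{i\kappa A}$. Conditioning on $g$ gives $H[V]\ge H[V_0]$. For $\delta\ge0$ we also have
\[
H[V]=\log\pi+\rho^2+1-D(V\|W_1),
\]
where $D$ compares the two laws, and a law without a density is assigned entropy $-\infty$. Relative entropy is lower semicontinuous under weak convergence \cite[Lemma~1.4.3]{DE}, and $V\to V_0$ as $\delta\to0$. Thus $\limsup H[V]\le H[V_0]$, and so $H[V]\to H[V_0]$. In particular, the uniform bounds of Section~\ref{sec2} show that $V_0$ has a density of finite entropy.

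\subsection{Asymptotics of $C_0$}\label{appB}

Put $y=\kappa^2|X|^4/3$, and let $\E_2$ denote the average over the Gaussian input $P_X^{(2)}$. Then $\E_2y=2\tg^2$ and $\E_2y^2=24\tg^4$. Since $v\le y/2$, we have $C_0\ge I_0[P_X^{(2)}]\ge\log P-\tg^2$. In the other direction, take $X$ distributed as $\Popt$. Jensen's inequality and $e^{-v}\le1-y/2+3y^2/8$ give
\[
C_0=\log P-D(\Popt\|P_X^{(2)})-\E v(X)\le\log P+\log\E_2e^{-v}\le\log P-\tg^2+9\tg^4 .
\]
This proves (\ref{small}).

For large $\tg$, use the parametrization of Ref.~\cite{TRKT}:
\[
\alpha=\frac{\sqrt3\,\lambda_0}{\kappa}\le\frac1{\tg},\qquad
G(\alpha)=\int_0^\infty\frac{e^{-\alpha u}\,du}{\sqrt{1+u^2}}=\alpha\int_0^\infty e^{-\alpha u}\arsinh u\,du .
\]
The conditions on mass and power become $1/N_0=\pi\sqrt3\,G/\kappa$ and $-G'/G=\tg$. Hence $C_0=\log(\sqrt3/(e\kappa))+\log G+\alpha\tg$. The functions $\arsinh u-\log2u$ and $1-u/\sqrt{1+u^2}$ are integrable on $(0,\infty)$, so
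\[
G=\log(2e^{-\gamma_E}/\alpha)+\OO(\alpha),\qquad -\alpha G'=1+\OO(\alpha).
\]
It follows that $G\to\infty$, that $\alpha\tg=(1+\OO(1/\tg))/G$, and that $G=\Lambda+\log G+\OO(1/\tg)$. Iterating the last relation, with $l=\log\Lambda$, we find
\[
\log G=l+\frac{l}{\Lambda}+\frac{l-l^2/2}{\Lambda^2}+\OO\Big(\frac{l^3}{\Lambda^3}\Big),\qquad
\frac1G=\frac1\Lambda-\frac{l}{\Lambda^2}+\OO\Big(\frac{l^2}{\Lambda^3}\Big).
\]
Their sum gives (\ref{large}).

\subsection{Output entropy for the modified Gaussian inputs}\label{appC}

Let $X$ have the density (\ref{beta}), with $P\ge1$. The average of $\log|X+W_1|$ over the phase of $W_1$ is $\log\max(|X|,|W_1|)$. The inequality $H[X+W_1]\le-\E\log P_X^{(\beta)}[X+W_1]$ therefore gives
\[
\Delta_\beta\le\frac{\beta}{2P}+(2-\beta)\,\E\log^+\frac{|W_1|}{|X|}.
\]
For $\beta\ge2$ the last term is nonpositive. For $\beta<2$ it is at most a constant times $P^{-\beta/2}$, because $\E\log^+(r/|X|)=\int_0^r\Pr(|X|<u)\,du/u$ and $\Pr(|X|<u)$ is at most a constant times $u^\beta P^{-\beta/2}$. The constants here depend only on $\beta$.

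For the matching lower bound when $\beta<2$, note that $\Delta_\beta$ is the mutual information between $W_1$ and $X+W_1$. Given $X+W_1=y$, the density of $W_1$ is proportional to $|y-w|^{\beta-2}\exp\{-|w|^2-\beta|y-w|^2/(2P)\}$. Its relative entropy from the Gaussian law of $W_1$ is positive and lower semicontinuous on the compact set $|y|\le1$, $0\le1/P\le1$, so it is bounded away from zero there. Finally, $\Pr(|X+W_1|\le1)\ge\Pr(|X|\le\frac12)\Pr(|W_1|\le\frac12)$, which is at least a positive constant times $P^{-\beta/2}$.

\end{document}
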